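# Bidual Extensions with the Brøndsted-Rockafellar Property that Are Not of Type (D)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal monotone operator is of type (D\*) if the inverse of its Gossez extension to the bidual is maximal monotone of type (D). It is of type (BR\*) if this inverse has the strict Brøndsted-Rockafellar property. Rocco proved that (D\*) ⇒ (BR\*) ⇒ (D) and asked about the converses. On every nonreflexive real Banach space, with its given norm, we construct an operator of type (BR\*) which is not of type (D\*). We show that each of the implications (D\*) ⇒ (BR\*) ⇒ (D) ⇒ (BR) can be reversed, for all maximal monotone operators on a space, exactly when the space is reflexive. In contrast, (BR\*) and (D\*) are equivalent for maximal monotone operators with linear graph and for those whose domain has an interior point. We also give an example in which (BR\*) is destroyed by an equivalent renorming.

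*Keywords:* Monotone operator, type (D), type (BR), bidual, reflexivity, James's space

*2020 Mathematics Subject Classification:* 47H05, 46B10, 47N10

## 1. Introduction

Gossez [9] introduced operators of type (D) in order to carry monotone operator theory beyond reflexive spaces. A maximal monotone operator $T:X\rightrightarrows X^*$ of this type has a unique maximal monotone extension $\overline T$ to the bidual. Marques Alves and Svaiter [14, 16] showed that it is also of type (BR): every point that is almost monotonically related to the graph is close to the graph, with the same constants as in the Brøndsted-Rockafellar theorem.

For a subdifferential, passing from $T$ to $\overline T^{-1}$ amounts to passing from $\partial f$ to $\partial f^*$, so neither property is lost. Rocco [18] called a maximal monotone operator of type (D\*), respectively (BR\*), when $\overline T^{-1}$ is maximal monotone of type (D), respectively of type (BR). He proved that (BR\*) forces $T$ to be of type (D). Thus

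$$\text{subdifferential}\ \Longrightarrow\ (\mathrm D^*)\ \Longrightarrow\ (\mathrm{BR}^*)\ \Longrightarrow\ (\mathrm D)\ \Longrightarrow\ (\mathrm{BR}), \tag{1}$$

and he asked whether any of the first three implications can be reversed.

The first converse is refuted by a rotation of the plane. Bueno and Svaiter [5] found a linear operator on $c_0$ which is of type (D) but not (D\*). Their operator is not of type (BR\*) either, so it refutes the third converse on $c_0$. The remaining question is whether (BR\*) implies (D\*). There is some evidence that it might. The standard examples separating (BR) from (D) are skew and non-enlargeable, and satisfy (BR) vacuously [2, Lemma 3.2]. We will see that no linear operator at all separates (BR\*) from (D\*), and neither does any operator whose domain has an interior point (Theorem 3.3).

Our main result, Theorem 5.5, is that an operator of type (BR\*) and not of type (D\*) exists on *every* nonreflexive Banach space, without renorming. Both the operator and its extension can be taken to have a single convex representation. More generally, each of the last three implications in (1) is reversible exactly in reflexive spaces (Corollary 5.6). The statement about the last implication includes Borwein's conjecture [3] that every nonreflexive space carries a maximal monotone operator not of type (D). Such operators were constructed in [10, 6, 2] on spaces containing $\ell^1$, $c_0$, James's space or its dual.

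The construction rests on a question of sign. Property (BR) asks for a point $m$ of the graph near a given point $b$. In the usual proofs, the two components of $m-b$ have a nonpositive duality product, up to a small error. The definition does not require this, and we use corrections whose duality product is positive. We first build a monotone set with enough such corrections in a space with separable bidual. We then transfer it to an arbitrary nonreflexive space through a linear correspondence that preserves the duality product but need not be continuous.

Section 2 collects definitions and quoted results. Section 3 treats the cases in which (BR\*) implies (D\*). Section 4 contains the model construction, and Section 5 transfers it and proves the main theorem.

## 2. Notation and Preliminary Facts

All Banach spaces are real and are regarded as subspaces of their biduals. For $a=(x^{**},x^*)$ and $b=(y^{**},y^*)$ in $X^{**}\times X^*$, put

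$$\pi(a)=\langle x^{**},x^*\rangle,\qquad [a,b]=\langle x^{**},y^*\rangle+\langle y^{**},x^*\rangle,\qquad \|a\|^2=\|x^{**}\|^2+\|x^*\|^2 .$$

Then $\pi(a-b)=\pi(a)+\pi(b)-[a,b]$, $|[a,b]|\le\|a\|\|b\|$ and $|\pi(a)|\le\frac12\|a\|^2$. We call $a$ and $b$ orthogonal if $[a,b]=0$.

For a nonempty set $A\subseteq X^{**}\times X^*$, define the Fitzpatrick function [8] and the gap function by

$$\varphi_A(b)=\sup_{m\in A}\{[b,m]-\pi(m)\},\qquad g_A(b)=\varphi_A(b)-\pi(b)=\sup_{m\in A}\{-\pi(b-m)\}.$$

A point $b$ is monotonically related to $A$ if $g_A(b)\le0$, and $A$ is monotone if this holds for all $b\in A$. Since $\varphi_A$ is convex,

$$g_A\Big(\frac{a+b}2\Big)\le \frac{g_A(a)+g_A(b)}2+\frac14\,\pi(a-b). \tag{2}$$

The graph and the domain of an operator $T$ are denoted by $\mathcal G(T)$ and $\mathcal D(T)$, and we write $\varphi_T$, $g_T$ for $\varphi_{\mathcal G(T)}$, $g_{\mathcal G(T)}$. If $T:X\rightrightarrows X^*$ is maximal monotone, $\mathcal H_T$ is the family of lower semicontinuous convex functions $h\ge\pi$ on $X\times X^*$ that equal $\pi$ on $\mathcal G(T)$. Its least element is $\varphi_T|_{X\times X^*}$ and its greatest is $\sigma_T=\operatorname{cl}\operatorname{conv}(\pi+\delta_{\mathcal G(T)})$.

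Let $T:X\rightrightarrows X^*$ be monotone. As in [18], the graph of $\overline T:X^{**}\rightrightarrows X^*$ consists of the weak\*$\times$norm limits of bounded nets in $\mathcal G(T)$. The graph of $\widetilde T$ consists of the points of $X^{**}\times X^*$ monotonically related to $\mathcal G(T)$. Each function $\pi(b-\cdot)$ passes to the limit along such nets. Hence $\overline T$ is monotone and

$$g_{\overline T}=g_T\quad\text{on }X^{**}\times X^*; \tag{3}$$

see [18, Proposition 2.4 and Theorem 3.2].

**Definition 2.1.** Let $T:X\rightrightarrows X^*$ be monotone.

(a) $T$ is of type (D) if $\overline T=\widetilde T$.

(b) $T$ is of type (BR) if, for all $b\in X\times X^*$ and $t,\lambda>0$ with $g_T(b)<t^2$, there is $(u,u^*)$ such that
$$b+(u,u^*)\in\mathcal G(T),\qquad \|u\|<\lambda t,\qquad \|u^*\|<t/\lambda .$$

(c) A maximal monotone $T$ is of type (BR\*) if $\overline T^{-1}:X^*\rightrightarrows X^{**}$ is of type (BR). It is of type (D\*) if $\overline T^{-1}$ is maximal monotone of type (D).

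Besides (1), which is taken from [18, Theorem 2.7 and Section 4], we use the following results.

**Theorem 2.2 ([14, 15, 16, 17]).** *Let $X$ be a Banach space.*

(a) *A maximal monotone $T:X\rightrightarrows X^*$ is of type (D) if and only if $g_T\ge0$ on $X^{**}\times X^*$.*

(b) *In that case $\overline T^{-1}$ is maximal monotone, and $h^*\in\mathcal H_{\overline T^{-1}}$ for every $h\in\mathcal H_T$.*

(c) *Let $h$ be proper, convex and lower semicontinuous on $X\times X^*$. If $h\ge\pi$ and $h^*(x^*,x^{**})\ge\langle x^{**},x^*\rangle$ on $X^*\times X^{**}$, then $\{h=\pi\}$ is the graph of a maximal monotone operator of type (D).*

**Theorem 2.3 ([20]).** *A maximal monotone $T:X\rightrightarrows X^*$ is of type (D) if and only if it is quasidense, that is,*
$$\inf_{m\in\mathcal G(T)}\big\{\pi(b-m)+\tfrac12\|b-m\|^2\big\}=0\qquad\forall b\in X\times X^*.$$

We need two further facts about Banach spaces.

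**Theorem 2.4 (James [11]; see [13, Example 1.d.2]).** *There is a Banach space $\mathbf J$ with separable bidual and a monotone shrinking basis $(d_n)$ such that the sums $d_1+\dots+d_n$ are bounded. An element $v^{**}\in\mathbf J^{**}$ belongs to $\mathbf J$ if and only if its coordinates $\langle v^{**},d_n^*\rangle$ tend to $0$.*

**Theorem 2.5 (Krein, Krasnoselskii and Milman; see [13, Lemma 2.c.8]).** *If $G,N$ are subspaces of a normed space, $G$ is finite-dimensional and $\dim N>\dim G$, then some $e\in N$ satisfies $\|e\|=\operatorname{dist}(e,G)=1$.*

## 3. When Type (BR\*) Implies Type (D\*)

For a maximal monotone $T:X\rightrightarrows X^*$, set
$$\Delta_T=\{z\in X^{**}:\ g_T(z,x^*)<+\infty\text{ for some }x^*\in X^*\}.$$
If $T$ is of type (BR\*), then (3) gives the following inclusion of Bishop-Phelps type, with the closure taken in norm:
$$\Delta_T\subseteq\operatorname{cl}\mathcal D(\overline T). \tag{4}$$

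Suppose that $T$ is of type (D). By Theorem 2.2, it fails to be of type (D\*) exactly when there are $z\in X^{**}$, $\zeta\in X^{***}$ and $\delta>0$ with
$$\langle z-y^{**},\zeta-y^*\rangle\ge\delta\qquad\forall (y^{**},y^*)\in\mathcal G(\overline T). \tag{5}$$
As in [5], what matters is the part of $\zeta$ that annihilates $X$.

**Lemma 3.1.** *Suppose that (5) holds for some $\delta\in\mathbb R$. Write $\zeta=x^*+\xi$, where $x^*=\zeta|_X\in X^*$ and $\xi$ vanishes on $X$. Then:*

(a) *$g_T(z,x^*)<+\infty$;*

(b) *if $\mathcal G(T)$ is a linear subspace, $\xi$ vanishes on $\mathcal D(\overline T)$.*

**Proof.** (a) For $(y,y^*)\in\mathcal G(T)$, inequality (5) reads $\langle z-y,x^*-y^*\rangle\ge\delta-\langle z,\xi\rangle$.

(b) The set $\mathcal G(\overline T)$ is linear as well. Let $m=(y^{**},y^*)$ be the weak\*$\times$norm limit of a bounded net $(m_\alpha)$ in $\mathcal G(T)$. Applying (5) to $t(m-m_\alpha)$ and passing to the limit, we get $\langle z,\zeta\rangle-t\langle y^{**},\xi\rangle\ge\delta$ for all $t\in\mathbb R$. Hence $\langle y^{**},\xi\rangle=0$. □

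The next criterion isolates the sign condition that is absent from (BR\*).

**Proposition 3.2.** *A maximal monotone operator $T$ of type (D) is of type (D\*) if and only if, for every $b=(z,x^*)\in X^{**}\times X^*$ with $g_T(b)<+\infty$, there are $m_n=(y_n^{**},y_n^*)\in\mathcal G(\overline T)$ such that*
$$\|y_n^{**}-z\|\to0,\qquad \limsup_n\pi(b-m_n)\le0.$$

**Proof.** Let $T$ be of type (D\*). Apply Theorem 2.3 to $\overline T^{-1}$, with the norm of $X^*$ divided by $n$. We obtain $m_n\in\mathcal G(\overline T)$ with
$$\pi(b-m_n)+\tfrac12n^2\|z-y_n^{**}\|^2<1/n .$$
Since $\pi(b-m_n)\ge-g_T(b)$ by (3), this sequence has the required properties.

Conversely, assume the stated condition and suppose that (5) holds with $\delta>0$. By Lemma 3.1(a) the condition applies to $b=(z,x^*)$. But (5) gives $\pi(b-m_n)\ge\delta-\langle z-y_n^{**},\xi\rangle\to\delta$, a contradiction. □

**Theorem 3.3.** *Let $T:X\rightrightarrows X^*$ be maximal monotone. Assume that $\mathcal G(T)$ is a linear subspace or that $\operatorname{int}\mathcal D(T)\ne\emptyset$. Then the following are equivalent:*

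(a) *$T$ is of type (D\*);*

(b) *$T$ is of type (BR\*);*

(c) *$T$ is of type (D) and satisfies (4).*

*In the linear case these conditions pass from $T$ to $\overline T^{-1}$, so that all the successive extensions to higher duals are of type (D).*

**Proof.** Only (c)$\Longrightarrow$(a) and the last assertion need proof. Assume (c), and suppose that (5) holds with $\delta>0$.

In the linear case, Lemma 3.1 and (4) show that $\xi$ vanishes on $\mathcal D(\overline T)$ and at $z$. Then (5) gives $g_T(z,x^*)\le-\delta$, contrary to Theorem 2.2(a).

In the second case, translate the graph so that $0\in\operatorname{int}\mathcal D(T)$ and $0\in T(0)$. By local boundedness [19], there are $r,K>0$ such that $T(x)$ contains an element of norm at most $K$ whenever $\|x\|\le r$. Monotonicity gives, for $(y^{**},y^*)\in\mathcal G(\overline T)$,
$$\langle y^{**},y^*\rangle\ge\max\{0,\ r\|y^*\|-K(\|y^{**}\|+r)\}. \tag{6}$$
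Choose $\theta\in(0,1)$ so close to $1$ that $\delta'=\theta\delta-\theta(1-\theta)\langle z,\zeta\rangle>0$. On $\mathcal G(\overline T)$ we have
$$\begin{aligned}\langle\theta z-y^{**},\theta\zeta-y^*\rangle&=\theta\langle z-y^{**},\zeta-y^*\rangle+(1-\theta)\langle y^{**},y^*\rangle-\theta(1-\theta)\langle z,\zeta\rangle\\&\ge\delta'+(1-\theta)\langle y^{**},y^*\rangle\ \ge\ \delta'.\end{aligned}$$
By Lemma 3.1(a) and (4), there are $(y_n^{**},y_n^*)\in\mathcal G(\overline T)$ with $\eta_n=\|\theta z-y_n^{**}\|\to0$. They satisfy
$$\eta_n(\|\zeta\|+\|y_n^*\|)\ge\delta'+(1-\theta)\langle y_n^{**},y_n^*\rangle .$$
By (6), the sequence $(y_n^*)$ is bounded. The left side therefore tends to $0$, while the right side is at least $\delta'$. This contradiction proves (a).

Finally, let $T$ be linear of type (D\*) and put $T_1=\overline T^{-1}$. If $\zeta\in\Delta_{T_1}$, then (5) holds for some $z\in X^{**}$ and $\delta\in\mathbb R$. By Lemma 3.1(a) and (BR\*), there are $(y_n^{**},y_n^*)\in\mathcal G(\overline T)$ with $y_n^*\to x^*$. By Lemma 3.1(b), the points $(y_n^*+\xi,y_n^{**})$ are monotonically related to $\mathcal G(T_1)$, so they belong to $\mathcal G(\overline{T_1})$. Thus $\zeta\in\operatorname{cl}\mathcal D(\overline{T_1})$, and the linear operator $T_1$ satisfies (c). □

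Part (b) of the following corollary complements the study of continuous linear operators of type (D) in [1].

**Corollary 3.4.** *Let $T:X\rightrightarrows X^*$ be maximal monotone, everywhere defined and bounded on bounded sets.*

(a) *$T$ is of type (D\*), or equivalently (BR\*), if and only if $\mathcal D(\overline T)$ is norm dense in $X^{**}$.*

(b) *If $T$ is a continuous linear map, this happens if and only if $T$ is weakly compact.*

**Proof.** (a) Given $z\in X^{**}$, there is a bounded net $(m_\alpha)$ in $\mathcal G(T)$ converging weak\*$\times$weak\* to some $(z,x^*)$. Since $[m_\alpha,m]-\pi(m)\le\pi(m_\alpha)$ for $m\in\mathcal G(T)$, we get $\varphi_T(z,x^*)<+\infty$. Hence $\Delta_T=X^{**}$, and (4) means that $\mathcal D(\overline T)$ is dense.

It remains to see that density implies type (D). Inequality (6) now holds for every $r$, with $K$ depending on $r$, so $\overline T$ is bounded on bounded sets. Given $b=(z,x^*)$, choose $m_n\in\mathcal G(\overline T)$ whose first components tend to $z$. Then $\pi(b-m_n)\to0$, and $g_T(b)\ge0$ by (3).

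(b) We have $\mathcal G(\overline T)=\{(z,T^{**}z):T^{**}z\in X^*\}$. One inclusion follows from the weak\* continuity of $T^{**}$. For the other, take a bounded net $y_\alpha\to z$ weak\*. Then $Ty_\alpha\to T^{**}z$ weakly in $X^*$, and Mazur's theorem applies. Thus $\mathcal D(\overline T)$ is closed, and it is dense exactly when $T^{**}(X^{**})\subseteq X^*$. This inclusion characterizes weak compactness. □

## 4. A Monotone Set Built on James's Space

The basic step of the construction is the following.

**Lemma 4.1.** *Let $A$ be monotone and $g_A(b)<+\infty$. Let $w$ be orthogonal to $A\cup\{b\}$, with $\pi(w)=1$, and let $s=\max\{g_A(b),0\}^{1/2}$. Then $A\cup\{b+sw,\,b-sw\}$ is monotone.*

**Proof.** For $m\in A$ we have $\pi(b\pm sw-m)=\pi(b-m)+s^2\ge0$. Also $\pi(2sw)\ge0$. □

If the space may be enlarged, this step alone produces operators of type (BR) with a prescribed part of the graph.

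**Proposition 4.2.** *For every nonempty monotone set $A\subseteq X\times X^*$, there are a Hilbert space $H$ and a maximal monotone operator of type (BR) on $X\oplus_2H$ whose graph contains $A$.*

**Proof.** Take an infinite cardinal $\kappa=\kappa^{\aleph_0}\ge\operatorname{card}(X\times X^*)$. Let $H=\ell^2(\kappa)$, with unit vectors $u_i$, and $Y=X\oplus_2H$. Enumerate $(Y\times Y^*)\times(0,\infty)$ as $(b_\alpha,\lambda_\alpha)_{\alpha<\kappa}$. We enlarge $A$ by transfinite induction, writing $A_\alpha$ for the set obtained before stage $\alpha$.

If $g_{A_\alpha}(b_\alpha)=+\infty$, add nothing. Otherwise choose a coordinate $i$ used neither by $b_\alpha$ nor by $A_\alpha$, which is possible because fewer than $\kappa$ coordinates have been used. Apply Lemma 4.1 with $b=b_\alpha$ and $w=(\lambda_\alpha u_i,u_i/\lambda_\alpha)$.

The union is the graph of a monotone operator $T$. At each stage $s^2\le\max\{g_T(b_\alpha),0\}$, which gives both maximality and (BR). □

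This argument does not give type (D), and it changes the space. To overcome both defects we start from a specially chosen set.

Let $V=\mathbf J\oplus_2\ell^2$, and denote by $u_i$ the unit vectors of $\ell^2$, both in $V$ and in $V^*$. Put
$$V_0=\operatorname{span}\{d_n,u_n:n\ge1\},\qquad V_0'=\operatorname{span}\{d_n^*,u_n:n\ge1\},\qquad W_0=V_0\times V_0'.$$
Then $W_0$ is norm dense in $V\times V^*$. We treat two cases together. Fix $\epsilon\in\{1,-1\}$ and let
$$W=V^{**}\times V^*\ \text{ if }\epsilon=1,\qquad W=V\times V^*\ \text{ if }\epsilon=-1 .$$
In both cases $W$ is separable.

The points $w_i=(u_i,u_i)$ are mutually orthogonal and $\pi(w_i)=1$. For $a\in W$ the sequence $([a,w_i])_i$ belongs to $\ell^2$. The projection $Qa=a-\frac12\sum_i[a,w_i]w_i$ is symmetric with respect to $[\cdot,\cdot]$ and satisfies
$$[Qa,w_i]=0,\qquad \|a\|^2=\|Qa\|^2+\|a-Qa\|^2,\qquad \pi(a)=\pi(Qa)+\tfrac12\|a-Qa\|^2. \tag{7}$$

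Let $P_n$ be the coordinate projection of $V$ onto $\operatorname{span}\{d_k,u_k:k\le n\}$, and let $\tau_n=(P_n^{**},P_n^*)$. Then $\tau_n$ maps $W$ into $W_0$, has norm one and commutes with $Q$. Since $P_n^*v^*\to v^*$ in norm for every $v^*\in V^*$,
$$[\tau_na,b]\to[a,b],\qquad \pi(\tau_na)\to\pi(a)\qquad\forall a,b\in W. \tag{8}$$

Let $y_k=2(d_1+\dots+d_{k-1})+d_k$. This sequence is bounded, and $\langle y_k,d_l^*\rangle$ equals $2$, $1$ or $0$ according as $l<k$, $l=k$ or $l>k$. Up to an additive constant, this is the kernel of Gossez's skew operator [10]. Define
$$p_k=(y_k,\epsilon d_k^*),\qquad p_k'=(y_k,0)+w_{3k},\qquad C=\sup_k\max\{\|p_k\|^2,\|p_k'\|^2\}.$$
Choose a dense sequence $(c_k)$ in $QW_0$, and set
$$p_k''=c_k+\rho_kw_{3k+1},\qquad \rho_k=\big(\tfrac12\|c_k\|^2+C-\pi(c_k)\big)^{1/2}.$$
Thus $\pi(p_k'')=\frac12\|c_k\|^2+C$ and $\rho_k\le\|c_k\|+\sqrt C$. Let
$$\Sigma_0=\{p_k,\,p_k',\,p_k'':k\ge1\}\subseteq W_0 .$$
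The points $p_k$ will obstruct type (D\*) or type (D). The points $p_k'$ make truncation possible, and the points $p_k''$ control growth. Observe that $w_i$ is orthogonal to $\Sigma_0$ whenever $i\equiv2\pmod3$.

**Lemma 4.3.**

(a) *$\Sigma_0$ is monotone, and $\varphi_{\Sigma_0}(a)\ge\frac12\|Qa\|^2-C$ for all $a\in W$.*

(b) *Every $m\in W$ monotonically related to $\Sigma_0$ satisfies*
$$\|m\|^2\le6\pi(m)+4C. \tag{9}$$
*If $A$ is monotone and $\Sigma_0\subseteq A\subseteq W$, then $g_A$ is finite on $W$ and Lipschitz on bounded sets.*

(c) *If in addition $A\setminus\Sigma_0$ is finite, then $\limsup_ng_A(\tau_na)\le g_A(a)$ for all $a\in W$.*

**Proof.** (a) For all $k,l$ we have
$$\pi(p_k-p_l)=0,\qquad \pi(p_k'-p_l')\ge0,\qquad \pi(p_k'-p_l)=1+\epsilon-\epsilon\langle y_k,d_l^*\rangle\ge0 .$$
For $k\ne l$,
$$\pi(p_k''-p_l'')=\tfrac12\|c_k\|^2+\tfrac12\|c_l\|^2+2C-[c_k,c_l]\ge0 .$$
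If $p$ is $p_l$ or $p_l'$, then
$$\pi(p_k''-p)=\tfrac12\|c_k\|^2+C+\pi(p)-[c_k,p]\ge C-\|p\|^2\ge0 .$$
So $\Sigma_0$ is monotone.

Given $c\in QW_0$, take a subsequence of $(c_k)$ converging to $c$. Along it $\rho_k$ is bounded and $[a,w_{3k+1}]\to0$. Hence $\varphi_{\Sigma_0}(a)\ge[a,c]-\frac12\|c\|^2-C$. Since $W_0$ is norming for $W$ and $Q$ is a symmetric contraction, the norm of $[a,\cdot]$ on $QW_0$ is $\|Qa\|$. Taking the supremum over $c$ proves (a).

(b) By (a), $\|Qm\|^2\le2\pi(m)+2C$. By (7),
$$\|m\|^2=\|Qm\|^2+2\pi(m)-2\pi(Qm)\le2\|Qm\|^2+2\pi(m),$$
and (9) follows. Applying (9) to the points of $A$, we get
$$-C\le\varphi_A(a)\le\sup_{t\ge0}\Big\{t\|a\|-\frac{t^2}6\Big\}+\frac{2C}3=\frac32\|a\|^2+\frac{2C}3 .$$
A convex function that is bounded on bounded sets is Lipschitz on them, and so is $\pi$.

(c) If $\epsilon=-1$, then $\tau_na\to a$ in norm and (b) applies. Let $\epsilon=1$ and $a=(v^{**},v^*)$. By (8), we must show that $\limsup_n\varphi_A(\tau_na)\le\varphi_A(a)$, and any fixed finite subset of $A$ may be disregarded in the supremum on the left.

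Put
$$\eta_n=\sup_k|\langle y_k,v^*-P_n^*v^*\rangle|+\sup_{i>n}|[a,w_i]|,$$
so that $\eta_n\to0$. Then
$$[\tau_na,p_k']\le[a,p_k']+\eta_n\quad(k\ge1),\qquad [\tau_na,p_k]\le[a,p_k]+\eta_n\quad(k\le n).$$
For $k>n$ we have $[\tau_na,p_k]=\langle y_k,P_n^*v^*\rangle=[\tau_na,p_k']$. Since $\pi(p_k)=\pi(p_k')=1$, the points $p_k,p_k'$ contribute at most $\varphi_A(a)+\eta_n$ to $\varphi_A(\tau_na)$.

Next let $\delta>0$. For all but finitely many $k$ we have $|[a,w_{3k+1}]|\le\delta$. For these $k$ and every $n$, the inequality $\|Q\tau_na\|\le\|Qa\|$ gives
$$\begin{aligned}[\tau_na,p_k'']-\pi(p_k'')&\le(\|Qa\|+\delta)\|c_k\|+\delta\sqrt C-\tfrac12\|c_k\|^2-C\\&\le\tfrac12(\|Qa\|+\delta)^2+\delta\sqrt C-C.\end{aligned}$$
As $\delta\to0$, the last expression tends to $\frac12\|Qa\|^2-C$, which is at most $\varphi_A(a)$ by (a). □

**Proposition 4.4.** *There are a monotone set $\Sigma$ with $\Sigma_0\subseteq\Sigma\subseteq W_0$ and numbers $\lambda_i>0$ such that $g=g_\Sigma|_W$ has the following properties.*

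(a) *$g$ is nonnegative, finite and Lipschitz on bounded sets.*

(b) *For every $a\in W$ and $\lambda>0$, there are indices $i_n\to\infty$ and numbers $s_n\ge0$ with*
$$\lambda_{i_n}\to\lambda,\qquad \limsup_ns_n^2\le g(a),\qquad g(a\pm s_nw_{i_n})\to0 .$$

**Proof.** Choose a dense sequence $(a_j,r_j)$ in $W\times(0,\infty)$ such that both $\ell^2$-components of each $a_j$ are finitely supported. We construct monotone sets $\Sigma_0=A_0\subseteq A_1\subseteq\cdots$ in $W$. Each step adds finitely many points, all with finitely supported $\ell^2$-components. Consequently, at every moment, all $w_i$ with sufficiently large $i\equiv2\pmod3$ are orthogonal to the set already constructed.

Suppose that $A_{j-1}$ is given. Choose $i_j>i_{j-1}$ (with $i_0=0$) such that $w_{i_j}$ is orthogonal to $A_{j-1}\cup\{a_j\}$. Put
$$s_j=\max\{g_{A_{j-1}}(a_j),0\}^{1/2},\qquad A'=A_{j-1}\cup\{a_j\pm s_jw_{i_j}\}.$$
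By Lemmas 4.3(b) and 4.1, $s_j$ is finite and $A'$ is monotone.

There is $m\in A'$ with $-\pi(a_j-m)>s_j^2-1/j$. Indeed, this follows from the definition of $s_j$ if $s_j>0$, and we may take $m=a_j$ if $s_j=0$. Since $g_{A'}(m)=0$, Lemma 4.3(c) and (8) give $n$ such that
$$g_{A'}(\tau_nm)<1/j,\qquad -\pi(a_j-\tau_nm)>s_j^2-1/j .$$
Apply Lemma 4.1 to $A'$ and $\tau_nm$, using some $w_i$ orthogonal to $A'\cup\{\tau_nm,a_j\}$. We obtain $m_j=\tau_nm+sw_i\in W_0$, with $s^2<1/j$, such that $A_j=A'\cup\{m_j\}$ is monotone. Moreover,
$$-\pi(a_j-m_j)=-\pi(a_j-\tau_nm)-s^2>s_j^2-2/j .$$

Let $\Sigma=W_0\cap\bigcup_jA_j$. Put $\lambda_{i_j}=r_j$, and $\lambda_i=1$ for the other indices. As $m_j\in\Sigma$ and $\bigcup_jA_j$ is monotone,
$$g(a_j)>s_j^2-2/j,\qquad g(a_j\pm s_jw_{i_j})\le0 . \tag{10}$$
By Lemma 4.3(b), $g$ is finite and Lipschitz on bounded sets. Given $(a,\lambda)$, pass to a subsequence along which $(a_j,r_j)\to(a,\lambda)$. The first inequality in (10) yields $g(a)\ge\limsup s_j^2\ge0$, which completes the proof of (a). In particular $(s_j)$ is bounded along the subsequence. The second inequality and (a) then give $g(a\pm s_jw_{i_j})\to0$. □

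## 5. Operators on an Arbitrary Nonreflexive Space

Unless otherwise stated, $X$ is now nonreflexive. The next lemma interlaces James's construction of triangular sequences [12] with Day's construction of biorthogonal systems [7]. The estimate $\|e_n\|\|e_n^*\|\to1$ will produce the exact constant required in (BR).

**Lemma 5.1.** *There are bounded sequences $(x_n),(e_n)$ in $X$ and $(f_n),(e_n^*)$ in $X^*$ such that $\|e_n\|=1$, $\|e_n^*\|\le1+1/n$ and, for all $k,n$,*
$$\langle x_k,f_n\rangle=\begin{cases}1,&n\le k,\\0,&n>k,\end{cases}\qquad \langle e_k,e_n^*\rangle=\delta_{kn},\qquad \langle x_k,e_n^*\rangle=\langle e_k,f_n\rangle=0 .$$

**Proof.** For a finite-dimensional $G\subseteq X^{**}$, let $G_\perp$ be its annihilator in $X^*$. The norm of the restriction of any $x^{**}$ to $G_\perp$ is $\operatorname{dist}(x^{**},G)$. Fix $z\in X^{**}\setminus X$ and let $d=\operatorname{dist}(z,X)$. We proceed by induction, maintaining $\langle z,f_k\rangle=1$ and $\langle z,e_k^*\rangle=0$.

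At step $n$, let $G=\operatorname{span}\{x_k,e_k:k<n\}$. Choose $f_n\in G_\perp$ with $\langle z,f_n\rangle=1$ and $\|f_n\|\le2/d$. By Helly's theorem, there is $x_n\in X$ with $\|x_n\|\le\|z\|+1$ that agrees with $z$ on $f_1,\dots,f_n,e_1^*,\dots,e_{n-1}^*$. The common kernel $N\subseteq X$ of these functionals is infinite-dimensional. Let $G'=\operatorname{span}(G\cup\{x_n,z\})$. Theorem 2.5 gives $e_n\in N$ with $\|e_n\|=\operatorname{dist}(e_n,G')=1$. Finally, choose $e_n^*\in G'_\perp$ with $\langle e_n,e_n^*\rangle=1$ and $\|e_n^*\|\le1+1/n$. □

Fix $\epsilon$, and take $\Sigma$, $g$ and $(\lambda_i)$ from Proposition 4.4. With $x_0=0$, define linear maps $R:V_0\to X$ and $S:V_0'\to X^*$ by
$$Rd_n=x_n-x_{n-1},\qquad Ru_i=\lambda_ie_i,\qquad Sd_n^*=f_n,\qquad Su_i=e_i^*/\lambda_i .$$
They satisfy $\langle Rv,Sv^*\rangle=\langle v,v^*\rangle$. Neither map is assumed to be bounded.

Let $F$ be the space of all $x^*\in X^*$ for which $x^*\circ R$ is continuous in the norm of $V$, and let $\widehat{x^*}\in V^*$ be its extension. For $v^*\in V_0'$ we have $Sv^*\in F$ and $\widehat{Sv^*}=v^*$. Thus the image of $F$ is dense in $V^*$.

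Let $E$ be the space of all $z\in X^{**}$ that are bounded on $\{x^*\in F:\|\widehat{x^*}\|\le1\}$. For $z\in E$ there is a unique $\hat z\in V^{**}$ with
$$\langle z,x^*\rangle=\langle\hat z,\widehat{x^*}\rangle\qquad\forall x^*\in F. \tag{11}$$
For $v\in V_0$ we have $Rv\in E$ and $\widehat{Rv}=v$. Finally, set
$$Z=X^{**}\times X^*\ \text{ if }\epsilon=1,\qquad Z=X\times X^*\ \text{ if }\epsilon=-1,\qquad \mathcal A=Z\cap(E\times F),$$
and write $\hat b=(\hat z,\widehat{x^*})$ for $b=(z,x^*)\in\mathcal A$.

**Lemma 5.2.** *The linear map $b\mapsto\hat b$ sends $\mathcal A$ into $W$ and preserves $\pi$. Its graph is norm closed in $Z\times W$.*

**Proof.** It preserves $\pi$ by (11). The assertion about the range needs proof only for $\epsilon=-1$. Let $x\in E\cap X$. By (11), $x$ is annihilated by every functional that annihilates $RV_0$, so $x\in\operatorname{cl}RV_0$. The sequence $(f_n)$ is bounded and tends pointwise to $0$ on $RV_0$. Hence $\langle\hat x,d_n^*\rangle=\langle x,f_n\rangle\to0$, and $\hat x\in V$ by Theorem 2.4.

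Suppose that $b_n\in\mathcal A$, $b_n\to(z,x^*)$ and $\hat b_n\to(v^{**},v^*)$. In the limit we get $\langle Rv,x^*\rangle=\langle v,v^*\rangle$ for $v\in V_0$, and $\langle z,y^*\rangle=\langle v^{**},\widehat{y^*}\rangle$ for $y^*\in F$. So $(z,x^*)$ belongs to $\mathcal A$ and is mapped to $(v^{**},v^*)$. □

Define a set $M$ and an operator $T:X\rightrightarrows X^*$ by
$$M=\{b\in\mathcal A:\ g(\hat b)=0\},\qquad \mathcal G(T)=M\cap(X\times X^*). \tag{12}$$
We write $\omega_i=(\lambda_ie_i,e_i^*/\lambda_i)\in X\times X^*$, so that $\hat\omega_i=w_i$.

**Lemma 5.3.** *Let $b\in\mathcal A$ and $t,\lambda>0$, with $g(\hat b)<t^2$. Then there is $(u,u^*)\in X\times X^*$ such that $m=b+(u,u^*)\in M$ and*
$$\|u\|<\lambda t,\qquad \|u^*\|<t/\lambda,\qquad \|\hat m-\hat b\|\le2t .$$

**Proof.** Choose $\kappa>1$ and positive numbers $t_0,t_1,\dots$ with $g(\hat b)<t_0^2$ and $\kappa\sum_{n\ge0}t_n<t$. Put $b_0=b$. Given $b_n\in\mathcal A$ with $g(\hat b_n)<t_n^2$, Proposition 4.4(b) and Lemma 5.1 provide $i$ and $s\in[0,t_n)$ such that
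$$g(\hat b_n+sw_i)<t_{n+1}^2,\qquad \lambda_i<\kappa\lambda,\qquad \|e_i^*\|/\lambda_i<\kappa/\lambda .$$
Let $b_{n+1}=b_n+s\omega_i$. The two components of $b_{n+1}-b_n$ have norms at most $\kappa\lambda t_n$ and $\kappa t_n/\lambda$, and $\|\hat b_{n+1}-\hat b_n\|\le\sqrt2\,t_n$. Hence $(b_n)$ and $(\hat b_n)$ both converge. By Lemma 5.2 and the continuity of $g$, the limit $m$ of $(b_n)$ belongs to $M$. Summing the increments gives the estimates. □

**Proposition 5.4.** *The operator $T$ in (12) is maximal monotone of type (BR), and $\mathcal H_T$ is a singleton. If $\epsilon=1$, then $\mathcal G(\overline T)=M$, $T$ is of type (BR\*), and $\mathcal H_{\overline T^{-1}}$ is a singleton.*

**Proof.** Since $g\ge0$, inequality (2) shows that its zero set is monotone. By Lemma 5.2, so is $M$. For $(v,v^*)\in\Sigma$, the point $(Rv,Sv^*)$ belongs to $\mathcal G(T)$. Therefore
$$g_T(b)\ge g(\hat b)\qquad\forall b\in\mathcal A. \tag{13}$$
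We claim that
$$g_T(b)=+\infty\qquad\forall b\in Z\setminus\mathcal A. \tag{14}$$
Let $b=(z,x^*)\in Z$ satisfy $\varphi_T(b)<+\infty$. Choose $t>0$ such that $g<t^2$ on the unit ball of $W$. Let $c\in RV_0\times F$ with $\|\hat c\|\le1$. Lemma 5.3, with $\lambda=1$, gives $m\in\mathcal G(T)$ such that $\|m-c\|\le2t$ and $\|\hat m\|\le1+2t$. Since $\pi(m)=\pi(\hat m)$,
$$[b,c]\le[b,m]+2t\|b\|\le\varphi_T(b)+\tfrac12(1+2t)^2+2t\|b\| .$$
This bound does not depend on $c$. Taking $c=(Rv,0)$ shows that $x^*\in F$, and taking $c=(0,y^*)$ shows that $z\in E$. This proves (14).

By (13) and (14), $g_T\ge0$ on $Z$, and a point of $Z$ is monotonically related to $\mathcal G(T)$ if and only if it lies in $M$. In particular $T$ is maximal monotone. If $\epsilon=1$, Theorem 2.2(a) shows that $T$ is of type (D), and hence $\mathcal G(\overline T)=\mathcal G(\widetilde T)=M$.

If $b\in Z$ and $g_T(b)<t^2$, then $b\in\mathcal A$ and $g(\hat b)<t^2$, so Lemma 5.3 applies. Its corrections lie in $X\times X^*$. Thus $T$ is of type (BR), and by (3) it is of type (BR\*) when $\epsilon=1$.

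It remains to consider the representations. Let $b\in Z$ with $\varphi_T(b)<+\infty$, and apply Proposition 4.4(b) to $\hat b$ with $\lambda=1$. The points $b\pm s_n\omega_{i_n}$ form bounded sequences. By Lemma 5.3 there are $m_n^\pm\in M$ with
$$m_n^\pm-b\in X\times X^*,\qquad \|m_n^\pm-(b\pm s_n\omega_{i_n})\|\to0 .$$
Hence $\frac12(m_n^++m_n^-)\to b$, and
$$\limsup_n\frac{\pi(m_n^+)+\pi(m_n^-)}2=\pi(b)+\limsup_ns_n^2\le\pi(b)+g(\hat b)\le\varphi_T(b).$$
For $b\in X\times X^*$ this gives $\sigma_T(b)\le\varphi_T(b)$. For $\epsilon=1$ and arbitrary $b\in Z$, it gives $\sigma_{\overline T^{-1}}\le\varphi_{\overline T^{-1}}$ on $X^*\times X^{**}$. In each family the greatest and least elements therefore coincide. □

**Theorem 5.5.** *Let $X$ be a nonreflexive Banach space. Then $X$ carries:*

(a) *a maximal monotone operator $T$ of type (BR\*) and not of type (D\*), for which $\mathcal H_T$ and $\mathcal H_{\overline T^{-1}}$ are singletons;*

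(b) *a maximal monotone operator $T$ of type (BR) and not of type (D), for which $\mathcal H_T$ is a singleton;*

(c) *a maximal monotone operator of type (D) and not of type (BR\*).*

**Proof.** Put $\bar y_k=Ry_k=x_{k-1}+x_k$. Along a fixed free ultrafilter on $\mathbb N$, let $z_0$ be the weak\* limit of $(\bar y_k)$ in $X^{**}$ and $\zeta_0$ the weak\* limit of $(f_k)$ in $X^{***}$. Let $f=\zeta_0|_X$. We have $\langle z_0,f_l\rangle=2$ for all $l$ and $\langle\bar y_k,f\rangle=0$ for all $k$. Hence
$$\langle z_0,\zeta_0\rangle=2,\qquad \langle z_0,f\rangle=0 .$$
The set $M$ in (12) contains the points $(\bar y_k,\epsilon f_k)$. Using monotonicity against these points and passing to the limit, we obtain
$$\langle y^{**},y^*\rangle-\langle z_0,y^*\rangle-\epsilon\langle y^{**},\zeta_0\rangle+\epsilon\ge0\qquad\forall(y^{**},y^*)\in M. \tag{15}$$

(a) Take $\epsilon=1$. Then (15) becomes
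$$\langle z_0-y^{**},\zeta_0-y^*\rangle\ge1\qquad\forall(y^{**},y^*)\in\mathcal G(\overline T). \tag{16}$$
This is (5) with $\delta=1$, so $T$ is not of type (D\*). Proposition 5.4 gives the other assertions.

(b) Take $\epsilon=-1$. Then (15) gives $\langle z_0-y,-f-y^*\rangle\ge1$ for all $(y,y^*)\in\mathcal G(T)$. By Theorem 2.2(a), $T$ is not of type (D). Again Proposition 5.4 gives the rest.

(c) For a finitely supported probability vector $\mu$, write $\bar y_\mu=\sum_k\mu_k\bar y_k$ and $f_\mu=\sum_k\mu_kf_k$. Then $\langle\bar y_\mu,f_\mu\rangle=1$. Let $K$ be the set of all $\bar y_\mu$. The $\bar y_k$ are linearly independent, so we can define a convex function by
$$h_0(\bar y_\mu,x^*)=1+\sup_k\langle\bar y_k,x^*-f_\mu\rangle,\qquad h_0(x,x^*)=+\infty\ \text{ for }x\notin K .$$
It majorizes $\pi$, and so does its lower semicontinuous hull $h$. Direct calculation shows that $h^*(x^*,z)=+\infty$ unless $z$ lies in the weak\* closure of $K$ in $X^{**}$, in which case
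$$h^*(x^*,z)=\sup_\mu\{\langle\bar y_\mu,x^*\rangle+\langle z,f_\mu\rangle-1\}. \tag{17}$$

For such a $z$, take a net $\bar y_{\mu^\alpha}\to z$ weak\*. We may assume that $\mu^\alpha$ converges coordinatewise to a nonnegative sequence $\nu$, with sum $1-t$ for some $t\in[0,1]$. Then
$$\langle z,f_l\rangle=2-2\sum_{k<l}\nu_k-\nu_l=2t+\beta_l,\qquad\text{where }\ \beta_l=\nu_l+2\sum_{k>l}\nu_k\to0 .$$
Consequently,
$$\langle z,f_{\mu^\alpha}\rangle\to2t+\sum_l\nu_l\beta_l=2t+(1-t)^2=1+t^2 ,$$
and (17) yields
$$h^*(x^*,z)\ge\langle z,x^*\rangle+\tfrac14\lim_l\langle z,f_l\rangle^2 .$$
By Theorem 2.2(c), $\{h=\pi\}$ is the graph of a maximal monotone operator $T'$ of type (D). By Theorem 2.2(b), every $z\in\mathcal D(\overline{T'})$ satisfies $\langle z,f_l\rangle\to0$. Since $(f_l)$ is bounded and $\langle z_0,f_l\rangle=2$, we have $z_0\notin\operatorname{cl}\mathcal D(\overline{T'})$. On the other hand, $\varphi_{T'}(z_0,0)\le h^*(0,z_0)=1$. Thus (4) fails, and $T'$ is not of type (BR\*). □

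We can now answer the question of [18] in every Banach space.

**Corollary 5.6.** *For a Banach space $X$, the following are equivalent:*

(a) *$X$ is reflexive;*

(b) *every maximal monotone operator on $X$ of type (BR\*) is of type (D\*);*

(c) *every maximal monotone operator on $X$ of type (D) is of type (BR\*);*

(d) *every maximal monotone operator on $X$ of type (BR) is of type (D).*

*Moreover, every operator on $X$ of type (D\*) is a subdifferential if and only if $\dim X\le1$.*

**Proof.** On a reflexive space $\overline T=\widetilde T=T$ for every maximal monotone $T$, and the same applies to $T^{-1}$. So every such $T$ is of type (D\*), and (a) implies (b), (c) and (d). Theorem 5.5 gives the converses.

In dimension at most one, every maximal monotone operator is a subdifferential. Otherwise, choose linearly independent $x^*,y^*\in X^*$. The map $x\mapsto\langle x,x^*\rangle y^*-\langle x,y^*\rangle x^*$ is skew and nonzero, so it is not a subdifferential. It is of type (D\*) by Corollary 3.4(b). □

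**Remark 5.7.** Let $J$ be the duality mapping of $X$. It is shown in [18, Section 4] that $\mathcal G(\widetilde T)+\mathcal G(-\widetilde J)$ is dense in $X^{**}\times X^*$ when $T$ is of type (D\*). In no nonreflexive space can this hypothesis be weakened to (BR\*).

Indeed, suppose that density holds for the operator of Theorem 5.5(a). Given $b\in X^{**}\times X^*$, take $m_n\in\mathcal G(\widetilde T)$ and $c_n\in\mathcal G(-\widetilde J)$ with $m_n+c_n\to b$. We have $\pi(c_n)=-\frac12\|c_n\|^2$, so the inequalities $\pi(m_n-m_1)\ge0$ force $(c_n)$ to be bounded. It follows that $\pi(b-m_n)+\frac12\|b-m_n\|^2\to0$. By Theorem 2.3, $T$ would be of type (D\*).

Types (D) and (D\*) are unchanged by equivalent renorming. We finish by showing that the class lying between them does depend on the norm.

**Theorem 5.8.** *On $X=\mathbf J\oplus_2\ell^2$ there is a maximal monotone operator $T$ which is of type (BR\*) for the given norm, but not for some equivalent norm. In particular, $\overline T^{-1}$ is a maximal monotone operator whose property (BR) is not preserved by equivalent renorming.*

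**Proof.** The conclusion of Lemma 5.1 holds with $x_n=d_1+\dots+d_n$, $f_n=d_n^*$ and $e_n=e_n^*=u_n$. Let $T$ be the resulting operator for $\epsilon=1$. Here $b\mapsto\hat b$ leaves the components in $\mathbf J^{**}$ and $\mathbf J^*$ unchanged. It divides the $i$-th $\ell^2$-coordinate of the first component by $\lambda_i$ and multiplies that of the second by $\lambda_i$.

Let $z_0,\zeta_0$ be as in the proof of Theorem 5.5, and let $b_0=(z_0,0)$. Then $b_0\in\mathcal A$, because $(y_k)$ is bounded in $V$. As $\zeta_0|_X=0$, inequality (16) and Lemma 3.1(a) give $g_T(b_0)<t^2$ for some $t>0$.

For $L>1$, put $\lambda=L^{-2}$ and define an equivalent norm on $X$ by
$$|(x,\alpha)|_L^2=\|x\|^2+L^2\sum_{\lambda_i\ge\lambda}\alpha_i^2+L^{-2}\sum_{\lambda_i<\lambda}\alpha_i^2 .$$
We use the same symbol for the induced norms on $X^*$ and $X^{**}$. Suppose that $T$ is of type (BR\*) for this norm. Then there is $c=(u^{**},u^*)$ with
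$$b_0+c\in M,\qquad |u^{**}|_L<\lambda t,\qquad |u^*|_L<t/\lambda .$$
In particular $\pi(c)\le t^2$, and (9) gives
$$\|\hat b_0+\hat c\|^2\le6t^2+6\|\hat b_0\|\|\hat c\|+4C .$$
So $\|\hat c\|\le K$ for a constant $K$ independent of $L$.

Split the duality product $\pi(\hat c)$ into three parts: the one coming from $\mathbf J$, the sum over $\lambda_i\ge\lambda$, and the sum over $\lambda_i<\lambda$. In the first two, the relevant part of $\widehat{u^{**}}$ has norm at most $t/L$. In the third, the relevant part of $\widehat{u^*}$ has norm at most $t/L$. Hence $\pi(c)=\pi(\hat c)\le3Kt/L$.

On the other hand, $\|u^{**}\|\le L|u^{**}|_L<t/L$, so (16) gives $\pi(c)\ge1-\|\zeta_0\|t/L$. For large $L$ these two estimates are incompatible. □

We do not know whether an operator that is of type (BR\*) for every equivalent norm on $X$ must be of type (D\*). For type (BR) under renorming, see the survey [4].

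## References

[1] H. H. Bauschke, J. M. Borwein: Maximal monotonicity of dense type, local maximal monotonicity, and monotonicity of the conjugate are all the same for continuous linear operators, Pacific J. Math. 189 (1999) 1–20.

[2] H. H. Bauschke, J. M. Borwein, X. Wang, L. Yao: Construction of pathological maximally monotone operators on non-reflexive Banach spaces, Set-Valued Var. Anal. 20 (2012) 387–415; arXiv:1108.1463 (we follow the arXiv numbering).

[3] J. M. Borwein: Fifty years of maximal monotonicity, Optim. Lett. 4 (2010) 473–490.

[4] J. M. Borwein, L. Yao: Recent progress on monotone operator theory, arXiv:1210.3401.

[5] O. Bueno, B. F. Svaiter: A maximal monotone operator of type (D) which maximal monotone extension to the bidual is not of type (D), arXiv:1103.0545.

[6] O. Bueno, B. F. Svaiter: A non-type (D) operator in $c_0$, arXiv:1103.2349.

[7] M. M. Day: On the basis problem in normed spaces, Proc. Amer. Math. Soc. 13 (1962) 655–658.

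[8] S. Fitzpatrick: Representing monotone operators by convex functions, Proc. Cent. Math. Anal. Aust. Natl. Univ. 20 (1988) 59–65.

[9] J.-P. Gossez: Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs, J. Math. Anal. Appl. 34 (1971) 371–395.

[10] J.-P. Gossez: On the range of a coercive maximal monotone operator in a nonreflexive Banach space, Proc. Amer. Math. Soc. 35 (1972) 88–92.

[11] R. C. James: Bases and reflexivity of Banach spaces, Ann. of Math. 52 (1950) 518–527.

[12] R. C. James: Weak compactness and reflexivity, Israel J. Math. 2 (1964) 101–119.

[13] J. Lindenstrauss, L. Tzafriri: Classical Banach Spaces I, Springer, Berlin (1977).

[14] M. Marques Alves, B. F. Svaiter: Brøndsted-Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces, J. Convex Analysis 15 (2008) 693–706.

[15] M. Marques Alves, B. F. Svaiter: A new old class of maximal monotone operators, J. Convex Analysis 16 (2009) 881–890.

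[16] M. Marques Alves, B. F. Svaiter: Maximal monotone operators with a unique extension to the bidual, J. Convex Analysis 16 (2009) 409–421.

[17] M. Marques Alves, B. F. Svaiter: On Gossez type (D) maximal monotone operators, J. Convex Analysis 17 (2010) 1077–1088.

[18] M. Rocco: A note on some extensions of monotone operators to the bidual, J. Convex Analysis 19 (2012) 125–140.

[19] R. T. Rockafellar: Local boundedness of nonlinear, monotone operators, Michigan Math. J. 16 (1969) 397–407.

[20] S. Simons: Quasidense monotone multifunctions, Set-Valued Var. Anal. 26 (2018) 5–26; arXiv:1612.02500.
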